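# How many features does maximal margin clustering need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Restricting a separating hyperplane to $k$ features gives a cascade of approximations to hard maximal margin clustering. We determine how fast this cascade converges in the worst case. For $n$ points in $\Re^d$ and $k<d$, the best $k$ features retain a fraction of the optimal margin of order at least $\sqrt{k/d}\,\min\{1,k^{3/2}/n\}$. This order is attained for all $n$, $d$ and $k$. Moreover, every optimal clustering is reproduced *exactly* by a hyperplane with $O(n^{2/3})$ features, whatever the dimension, and the exponent $2/3$ is best possible. A prescribed labeling, in contrast, may need $n-1$ features. Given the labels, the sparse hyperplane is found by a convex program with random exponential weights, whose support we bound by volumes of coordinate projections. We also show that the first $k$ principal components retain a worst-case fraction of order $(k/n)^{3/2}$, or $k/n$ when the optimal clusters are balanced.

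**Keywords** Maximum margin · Clustering · Feature selection · Principal components · Convex geometry

## 1 Introduction

Maximal margin clustering, introduced by Xu et al. [1], divides an unlabeled data set along the widest empty slab that has points on both sides. Exact search for this slab is practical only in low dimensions. For this reason, Peng et al. [2] proposed to work with a small number $k$ of features, either selected from the input coordinates or taken to be the leading principal components. They observed that the margin grows with $k$, so that the restricted problems form a cascade ending at the original one. They did not quantify what is lost by stopping early, and this loss is the subject of the present paper.

The question is particular to clustering. In supervised learning, deleting one feature can make the classes inseparable, so no fraction of the margin is guaranteed. Unlabeled data can always be split somewhere. In addition, an optimal margin says something about *every* direction, namely that none has a wider gap. We will see that this forces the optimal clustering to have a sparse description.

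### 1.1 Related work

Let $\mathcal V=\{v_1,\dots,v_n\}\subset\Re^d$. Points may be repeated, but they are not all equal. A *labeling* is a nonconstant vector $y\in\{-1,1\}^n$, and $\mathcal I(w)$ is the number of nonzero entries of $w$. The feature selection model of [2] is

$$
\min_{y,w,b}\ w^Tw\qquad s.t.\quad y_i(w^Tv_i+b)\ge 1,\ \ i=1,\dots,n;\qquad \mathcal I(w)\le k. \tag{1}
$$

We measure a margin by the full width of its slab. With $\|\cdot\|$ the Euclidean norm, put

$$
\operatorname{gap}_y(w)=\min_{y_i=1}w^Tv_i-\max_{y_i=-1}w^Tv_i,
$$

$$
\gamma_k(y)=\max\{\operatorname{gap}_y(w):\|w\|\le1,\ \mathcal I(w)\le k\},\qquad \gamma_k=\max_y\gamma_k(y).
$$

The optimal value of (1) is $4/\gamma_k^2$. The cascade is $0<\gamma_1\le\dots\le\gamma_d$, and $\gamma=\gamma_d$ is the unrestricted margin. As in model (1) of [2], there is no class balance constraint.

Karnin et al. [3] studied the complexity of the unrestricted problem through its homogeneous version. Zhao et al. [4] developed a practical method for unsupervised margin-based feature selection. To our knowledge, the worst-case ratio $\gamma_k/\gamma$ has not been studied.

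The closest guarantees are those of Paul, Magdon-Ismail and Drineas [5]. For data of rank $r$, they select $O(r/\epsilon^2)$ rescaled features that preserve the SVM margin and the data radius to relative error $\epsilon$. They also preserve the margin on the $p$ support vectors with $O(p/\epsilon^2)$ features. These results apply to arbitrary labelings, but both $r$ and $p$ can be of order $n$, even for an optimal clustering. Sparse separators also follow from approximate Carathéodory theorems, proved by Maurey's sampling method or by discrepancy theory [6,7]. The norm-based forms of these bounds depend on the ratio of the data radius to the margin, which can again be of order $n$.

Our bounds involve none of these quantities. We prove that, up to absolute constant factors,

$$
\inf_{\mathcal V}\frac{\gamma_k}{\gamma}\ \asymp\ \sqrt{\frac kd}\,\min\Big\{1,\frac{k^{3/2}}n\Big\}\qquad(n\ge2,\ 1\le k<d). \tag{2}
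$$

Two points on the main diagonal already lose the factor $\sqrt{k/d}$. Thus (2) says that, from $k\asymp n^{2/3}$ onward, $n$ points are no worse than two. At the same threshold, the optimal labeling itself becomes feasible for (1).

The main tool is a bound on the support of the solution of a randomly weighted convex program (Theorem 2). Random weights in an $\ell_1$ penalty appear in the randomized lasso [8], and conditioning on the constraints that define a solution is in the spirit of Clarkson and Shor [9]. Volumes are used to control vector balancing in [7]. The passage from balancing to sparsity in [6] sums an error over successive halvings of the support. Our argument has a single step and loses no logarithm.

The exponents have precedents for curves. A closed curve whose convex hull contains the unit ball of $\Re^k$ has length $\Omega(k^{3/2})$, by an argument of Nazarov given in [10]. The exponent $2/3$ occurs in the entropy of convex hulls of curves [11]. A data set with small margin need not lie near a short curve, and Lemma 1 supplies a substitute for this property.

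In Sect. 2, we bound volumes of coordinate projections in terms of the margin. In Sect. 3, we present the selection algorithm and derive the guarantees for the cascade. Principal components are treated in Sect. 4. Section 5 gives the matching examples, and Sect. 6 concludes.

## 2 Geometry of hard maximal margin clustering

We write $B$ for the Euclidean unit ball, $\mathbf 1$ for the all-ones vector and $e_i$ for the coordinate vectors. For $S\subset\{1,\dots,d\}$, a subscript $S$ denotes projection onto the coordinates in $S$. The volume of such a projection is $|S|$-dimensional.

The definition of $\gamma_k$ gives the following property.

**(P)** *If $\mathcal I(w)\le k$, then consecutive terms in the sorted list of $w^Tv_1,\dots,w^Tv_n$ differ by at most $\gamma_k\|w\|$.*

We first use (P) with $k=d$ to build the data set from a few long vectors and progressively more short ones.

**Lemma 1** *Suppose that $v_1=0$, and let $\beta=24/25$. There are finite sets $A_0,\dots,A_L\subset\Re^d$ such that*

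$$
|A_l|\le25\beta^{-l},\qquad \|a\|\le\beta^ln\gamma\quad(a\in A_l),\qquad 
\mathcal V\subset\sum_{l=0}^L\operatorname{conv}(\{0\}\cup A_l).
$$

*Proof* Let $K_l=\sum_{m<l}\operatorname{conv}(\{0\}\cup A_m)$, with $K_0=\{0\}$. We choose the sets inductively so that every data point is within distance $\beta^ln\gamma$ of $K_l$. For $l=0$, this follows from (P).

Suppose it holds for $l$, and put $R=\beta^ln\gamma$. Let $r_i$ be $v_i$ minus its nearest point in $K_l$, so that $\|r_i\|\le R$. Call $r_i$ *long* if $\|r_i\|>\beta R$.

Fix a long $r_i$, and set $u=r_i/\|r_i\|$ and $h=\max_{x\in K_l}u^Tx\ge0$. Then $u^Tv_i=h+\|r_i\|>R/25$, whereas $u^Tv_1=0$. By (P), at least $R/(25\gamma)$ indices $m$ satisfy $u^Tv_m\ge u^Tv_i-R/25$. For each of them,

$$
u^Tr_m\ge u^Tv_m-h\ge\|r_i\|-R/25,
$$

and therefore

$$
\|r_m-r_i\|^2\le R^2-\|r_i\|^2+\tfrac2{25}R\|r_i\|\le\tfrac4{25}R^2 .
$$

Thus the ball of radius $2R/5$ about any long residual contains at least $R/(25\gamma)$ of the $n$ residuals.

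Let $A_l$ be a maximal set of long residuals with mutual distances greater than $4R/5$. The corresponding balls are disjoint, so $|A_l|\le25n\gamma/R=25\beta^{-l}$. Every long residual is within $4R/5\le\beta R$ of $A_l$, and every other residual is within $\beta R$ of $0$. This completes the inductive step.

We stop at the first $L$ with $25\beta^{-L}\ge n$ and let $A_L$ consist of all the residuals at that stage. □

To pass to volumes, we use a standard combination of two classical results (see [12]). Vaaler's theorem [13] states that every $j$-dimensional central section of $[-1,1]^N$ has volume at least $2^j$. The Blaschke–Santaló inequality [14] states that $\operatorname{vol}(P)\operatorname{vol}(P^\circ)\le\omega_j^2$ for an origin-symmetric convex body $P\subset\Re^j$ with polar $P^\circ$. Here $\omega_j\le(2\pi e/j)^{j/2}$ is the volume of the unit ball.

**Lemma 2** *If $P=\operatorname{conv}\{\pm z_1,\dots,\pm z_N\}\subset\Re^j$, then*
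$$\operatorname{vol}(P)\le(9/j)^j\det\Big(\sum_iz_iz_i^T\Big)^{1/2}.$$

*Proof* We may assume that the vectors span $\Re^j$ and, after a linear map, that $\sum_iz_iz_i^T=I$. The isometry $x\mapsto(z_i^Tx)_{i\le N}$ then maps $P^\circ$ onto a central section of the cube. Hence $\operatorname{vol}(P)\le\omega_j^2/2^j\le(\pi e/j)^j$. □

For $\rho\ge0$, define

$$
D=\operatorname{conv}(\mathcal V-\mathcal V)+\rho B,\qquad 
\Psi_j=\Big(\sum_{|S|=j}\operatorname{vol}(D_S)^2\Big)^{1/2}. \tag{3}
$$

**Theorem 1** *There is an absolute constant $C_1$ such that, for $1\le k\le j\le d$,*

$$
\Psi_j^{1/j}\le C_1\Big(\frac{n\gamma}{j^2}+\frac{\rho\sqrt d}{j}\Big), \tag{4}
$$

$$
\operatorname{vol}(D_S)^{1/j}\le C_1\Big(\frac{n\gamma_k}{k^2}+\frac{\rho}{\sqrt k}\Big)\qquad(|S|=j). \tag{5}
$$

*Proof* Translate the data so that $v_1=0$, and apply Lemma 1. Put

$$
\xi_l=j\beta^l,\qquad p_l=c_0\min\{\xi_l,\xi_l^{-1}\}^{1/4},\qquad c_0=(1-\beta^{1/4})/2 .
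$$

Then $\sum_lp_l\le1$. Consequently, $\mathcal V-\mathcal V$ lies in the convex hull of the vectors $\pm2a/p_l$ with $a\in A_l$, $0\le l\le L$. Also, $B_S\subset\operatorname{conv}\{\pm\sqrt j\,e_i:i\in S\}$ when $|S|=j$.

Let $Z$ be the matrix whose columns are all the vectors $4a/p_l$, together with $2\rho\sqrt j\,e_1,\dots,2\rho\sqrt j\,e_d$. Then $D_S$ lies in the convex hull of the vectors $\pm z_S$, where $z$ runs over the columns of $Z$. The sum of the principal $j\times j$ minors of $ZZ^T$ is the coefficient of $x^j$ in $\det(I+xZZ^T)=\det(I+xZ^TZ)$, a polynomial with nonnegative coefficients. Lemma 2 and Hadamard's inequality therefore give, for every $\tau>0$,

$$
\Psi_j^2\le\Big(\frac{9\tau}j\Big)^{2j}\prod_z\Big(1+\frac{\|z\|^2}{\tau^2}\Big). \tag{6}
$$

Take $\tau=n\gamma/j+\rho\sqrt d$. The last $d$ columns contribute at most $4j$ to the logarithm of the product. At level $l$ there are at most $25j/\xi_l$ columns, each with $\|z\|/\tau\le4\xi_l/p_l$. The total contribution of all levels is at most

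$$
25j\Big(\sum_{\xi_l\le1}16c_0^{-2}\xi_l^{1/2}+\sum_{\xi_l>1}\xi_l^{-1}\ln\big(1+16c_0^{-2}\xi_l^{5/2}\big)\Big).
$$

The terms of the second sum are $O(\xi_l^{-1/2})$. Since the $\xi_l$ form a geometric progression with ratio $\beta$, both sums are bounded by absolute constants. The product in (6) is thus $e^{O(j)}$, which proves (4).

This argument remains valid when $\gamma$ is replaced by any positive upper bound on the margin. If $|T|=k$, the data set $\mathcal V_T$ has margin at most $\gamma_k$. Applying (4) to it, with dimension and $j$ both equal to $k$, gives $\operatorname{vol}(D_T)\le\nu^k$, where $\nu$ is the right side of (5). The Loomis–Whitney inequality [15] states that

$$
\operatorname{vol}(D_S)^{\binom{j-1}{k-1}}\le\prod_{T\subset S,\ |T|=k}\operatorname{vol}(D_T).
$$

Since $k\binom jk=j\binom{j-1}{k-1}$, we obtain (5). □

### 2.1 Connections to non-separable families of balls

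A family of balls is *non-separable* if no hyperplane misses all of them and has some on each side. For unit balls, this means that the centers have $\gamma\le2$. Such families go back to Goodman and Goodman [16], and Bezdek and Lángi [17, Problem 2] ask for the largest volume of their convex hull.

Taking $j=d$ and $\rho=1$ in (4) bounds the $d$th root of this volume by $O(n/d^2+1/\sqrt d)$ for $n$ unit balls. This is the correct order. A single ball accounts for the second term. For $n\ge 4d$, equal chains of touching balls along the coordinate axes account for the first.

## 3 Feature selection by random weights

In this section, we show that small coordinate projections force sparse separating hyperplanes. The first step concerns an arbitrary nonempty compact convex set $G\subset\Re^d$. Write

$$
\phi(x)=\min_{g\in G}x^Tg,\qquad \hat G=\operatorname{conv}(\{0\}\cup G).
$$

Let $\theta_1,\dots,\theta_d$ be independent exponential random variables of mean one, and consider

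$$
\max\ \phi(x)\qquad s.t.\quad\theta^Tx=1,\quad x\ge0. \tag{7}
$$

**Theorem 2** *Suppose that $\mathbf 1^Tg\ge1$ for all $g\in G$. Almost surely, problem (7) has a positive optimal value and a unique solution $x$. For every $k\ge0$,*

$$
\Pr\{\mathcal I(x)>k\}\le\sum_{|S|>k}|S|!\,\operatorname{vol}(\hat G_S). \tag{8}
$$

*Proof* The optimal value $t$ is positive, because a positive multiple of $\mathbf 1$ is feasible. The solutions, divided by $t$, minimize $\theta^Tx$ over the fixed set $\{x\ge0:\phi(x)\ge1\}$. Each minimizer is a supergradient of the minimum value, which is a finite concave function of $\theta>0$. Such a function is differentiable almost everywhere. This proves uniqueness.

Assume first that $G$ is strictly convex, so that every nonzero linear function has a unique minimizer over $G$. By the minimax theorem,

$$
t=\min_{g\in G}\max_i\,g_i/\theta_i .
$$

Let $g^*$ attain this minimum, and let $S$ be the support of $x$. Since $g^*\le t\theta$, we have $t=\phi(x)\le x^Tg^*\le t$. It follows that $g^*$ minimizes $x^Tg$ over $G$, and that

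$$
g^*_S=t\theta_S,\qquad \theta_i\ge g_i^*/t\quad(i\notin S). \tag{9}
$$

If $g\in G$ and $g_S=s\theta_S$, then $s=x^Tg\ge t$, with equality only for $g=g^*$. Hence $t$ is the least $s$ with $s\theta_S\in G_S$, and $g^*$ is the only point of $G$ projecting to $t\theta_S$. In particular, *both $t$ and $g^*$ are determined by $S$ and $\theta_S$.*

Now fix a nonempty $S$ and condition on $\theta_S=z$. If the support of $x$ can equal $S$ for this $z$, then this event requires the inequalities in (9), whose right sides are now fixed. We have $\Pr\{\theta_i\ge a\}\le e^{-a}$ for every real $a$. The conditional probability of the event is therefore at most

$$
\exp\Big(-\frac1t\sum_{i\notin S}g_i^*\Big)\le\exp\Big(\mathbf 1^Tz-\frac1t\Big),
$$

where we used $\mathbf 1^Tg^*\ge1$ and $g_S^*=tz$.

Let $N(z)=\inf\{s>0:z\in s\hat G_S\}$, with $\inf\emptyset=\infty$. Since $tz\in G_S$, we have $N(z)\le1/t$. Integrating against the density $\exp(-\mathbf 1^Tz)$ of $\theta_S$ gives

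$$
\Pr\{\operatorname{supp}x=S\}\le\int_{\Re^S}e^{-N(z)}dz
=\int_0^\infty e^{-s}\operatorname{vol}(s\hat G_S)\,ds=|S|!\,\operatorname{vol}(\hat G_S).
$$

Summing over $S$ proves (8) in the strictly convex case.

In general, choose strictly convex bodies $G^{(m)}$ converging to $G$ in the Hausdorff metric [14]. After translations by vanishing multiples of $\mathbf 1$, they satisfy the hypothesis. Use the same $\theta$ for all $m$. The objective functions converge uniformly on the feasible simplex, so uniqueness implies that the solutions $x^{(m)}$ converge to $x$ almost surely. If $\mathcal I(x)>k$, then $\mathcal I(x^{(m)})>k$ for all large $m$. Fatou's lemma and the continuity of volume on compact convex sets now give (8). □

We apply this result to the coordinates of the usual SVM solution. Algorithm 1 reweights them by solving one second-order cone program.

---

**Algorithm 1** Sparse separation with random weights

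**SparseSeparation**$(\mathcal V,y,\rho)$
**Input:** data $\mathcal V$, a labeling $y$ and a target margin $0\le\rho<\gamma_d(y)$;
**Output:** a vector $u$ with $\operatorname{gap}_y(u)>\rho\|u\|$;
**begin**

1. Find a unit vector $w$ with $\operatorname{gap}_y(w)=\gamma_d(y)$, and set $W=\operatorname{diag}(w)$.
2. Draw independent exponential weights $\theta_1,\dots,\theta_d$ of mean one.
3. Maximize $\operatorname{gap}_y(Wx)-\rho\|Wx\|$ subject to $\theta^Tx=1$, $x\ge0$.
4. Return $u=Wx$.

**end**

---

**Lemma 3** *Let $C_2=2C_1+1$, $1\le k\le d$ and $\rho\ge0$. Suppose that a labeling $y$ satisfies*

$$
\gamma_d(y)\ge C_2\Delta,\qquad\text{where}\quad 
\Delta=\rho\sqrt{\frac dk}+\frac n{k^{3/2}}\min\Big\{\gamma,\ \gamma_k\sqrt{\frac dk}\Big\}. \tag{10}
$$

*Then, with probability at least $1-2^{-k}$, Algorithm 1 returns a vector with $\mathcal I(u)\le k$ and $\operatorname{gap}_y(u)>\rho\|u\|$. In particular, $\gamma_k(y)>\rho$.*

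*Proof* Since $\rho\le\Delta$, the number $h=\gamma_d(y)-\rho$ is at least $2C_1\Delta>0$. The set

$$
H=\operatorname{conv}\{v_i-v_m:y_i=1,\ y_m=-1\}+\rho B
$$

satisfies $\min_{g\in H}u^Tg=\operatorname{gap}_y(u)-\rho\|u\|$ for every $u$. Thus $G=h^{-1}WH$ meets the hypothesis of Theorem 2, and Step 3 is problem (7) with its objective multiplied by $h$. The optimal value is positive, so $\operatorname{gap}_y(u)>\rho\|u\|$.

The set $D$ in (3) contains both $H$ and $0$. For $|S|=j$, it follows that

$$
\operatorname{vol}(\hat G_S)\le h^{-j}\operatorname{vol}(D_S)\prod_{i\in S}|w_i| .
$$

Since $\|w\|=1$, we have $\sum_{|S|=j}\prod_{i\in S}w_i^2\le1/j!$. Theorem 2 and the Cauchy–Schwarz inequality yield

$$
\Pr\{\mathcal I(u)>k\}\le\sum_{j=k+1}^d h^{-j}\sqrt{j!}\;\Psi_j . \tag{11}
$$

For $j>k$, inequality (4) and $j!\le j^j$ give

$$
\big(\sqrt{j!}\,\Psi_j\big)^{1/j}\le C_1\big(n\gamma/k^{3/2}+\rho\sqrt{d/k}\big).
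$$

Inequality (5) and $j!\binom dj\le d^j$ give

$$
\big(\sqrt{j!}\,\Psi_j\big)^{1/j}\le C_1\big(n\gamma_k\sqrt d/k^2+\rho\sqrt{d/k}\big).
$$

The smaller of these two bounds is $C_1\Delta\le h/2$. Hence (11) is at most $\sum_{j>k}2^{-j}=2^{-k}$. □

### 3.1 Convergence of the cascade

The two terms of the minimum in (10) lead to our two main results. The second term compares the optimal values along the cascade.

**Theorem 3** *For every data set and every $1\le k\le d$,*

$$
\gamma_k\ \ge\ \frac1{2C_2}\sqrt{\frac kd}\,\min\Big\{1,\frac{k^{3/2}}n\Big\}\,\gamma .
$$

*Proof* Take an optimal labeling $y$ and $\rho=\gamma_k$. The conclusion $\gamma_k(y)>\gamma_k$ of Lemma 3 is impossible, so (10) fails. Therefore
$$\gamma<C_2\sqrt{d/k}\,\big(1+n/k^{3/2}\big)\gamma_k,$$
which implies the claim. □

The first term shows that a sparse hyperplane can reproduce the labels themselves.

**Theorem 4** *Let $0<\epsilon\le1$, and let $y$ be a labeling with $\gamma_d(y)\ge\epsilon\gamma$. If $(2C_2n/\epsilon)^{2/3}\le k\le d$, then*

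$$
\gamma_k(y)>\rho:=\frac1{2C_2}\sqrt{\frac kd}\;\gamma_d(y).
$$

*With probability at least $1-2^{-k}$, Algorithm 1 finds a separation of $y$ with at most $k$ features and margin greater than $\rho$. In particular, every optimal clustering of $n$ points is induced by a hyperplane with $O(n^{2/3})$ features.*

*Proof* We have $C_2\Delta\le\gamma_d(y)/2+C_2n\gamma/k^{3/2}\le\gamma_d(y)$, so Lemma 3 applies. For the last assertion, take $\epsilon=1$ and $k=\lceil(2C_2n)^{2/3}\rceil$. If this exceeds $d$, use all the features. □

Theorem 4 makes an optimal labeling feasible for (1), although (1) may have a different optimizer.

The data set $\{0,e_1,\dots,e_{n-1}\}$, for which $\gamma=1$, explains the form of the theorem. Separating $0$ from all other points requires all $n-1$ features, so some assumption of near-optimality is necessary. Also, cutting off any single $e_i$ is optimal and requires feature $i$. No small set of features can therefore serve all optimal clusterings at once.

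## 4 Principal components

We turn to the second cascade of [2]. As usual in principal component analysis, we center the data, which does not change $\gamma$. Let $X$ be the $d\times n$ data matrix, so that $X\mathbf 1=0$. Let $\sigma_1\ge\dots\ge\sigma_d$ be its singular values, padded with zeros if necessary. Write $E_k$ for the span of the first $k$ left singular vectors and $\pi_k$ for the optimal margin of the data projected onto $E_k$. Property (P) holds for $w\in E_k$ with $\pi_k$ in place of $\gamma_k$.

**Theorem 5** *Let $1\le k<\min\{n,d\}$.*

1. *For every data set, $\pi_k\ge\frac16(k/n)^{3/2}\gamma$.*
2. *If some optimal clustering has at least $n/(2k)$ points in each cluster, then $\pi_k\ge\frac1{17}(k/n)\gamma$.*

*Proof* Put $\kappa=n/k$. We first show that

$$
\sigma_k\le3\kappa^{3/2}\pi_k. \tag{12}
$$

Assume $\sigma_k>0$, and let $Q$ be the $n\times k$ matrix of the first $k$ right singular vectors. Some row of $Q$ has norm $a\ge\kappa^{-1/2}$. Let $c$ be the unit vector in the direction of that row, and put $f=Qc$. Then $\|f\|=1$ and one entry of $f$ equals $a$. Moreover, $f=X^Tu$ for some $u\in E_k$ with $\|u\|\le1/\sigma_k$.

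The entries of $f$ therefore sum to zero, and consecutive sorted entries differ by at most $\delta=\pi_k/\sigma_k$. Descending from the entry $a$ to a nonpositive entry, we obtain

$$
1=\|f\|^2\ge\sum_{l\ge0}\max\{a-l\delta,0\}^2\ge\frac{a^3}{3\delta}.
$$

This proves (12).

Let $y$ be optimal and let $w$ be a unit vector with $\operatorname{gap}_y(w)=\gamma$. Write $w=w'+w''$ with $w'\in E_k$ and $w''\perp E_k$. The vector $r=X^Tw''$ has norm at most $\sigma_k$, so any two of its entries differ by at most $\sqrt2\sigma_k$. Hence

$$
\gamma\le\pi_k+\sqrt2\,\sigma_k\le6\kappa^{3/2}\pi_k,
$$

which is the first assertion.

For the second, take $y$ as in the hypothesis and suppose that $\gamma>17\kappa\pi_k$. By (12), the number $N$ of indices with $|r_i|>\gamma/4$ satisfies

$$
N\le16\sigma_k^2/\gamma^2\le\tfrac{144}{289}\kappa<\kappa/2 .
$$

After these points are removed, both clusters remain nonempty, and their values under $w'$ are separated by an interval of length $\gamma/2$. The removed points divide this interval into at most $N+1$ pieces, each of length at most $\pi_k$. Thus $\gamma\le2(N+1)\pi_k\le3\kappa\pi_k$, a contradiction. □

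## 5 Worst-case examples

We now show that Theorems 3 and 5, and the $O(n^{2/3})$ bound of Theorem 4, are sharp up to constants.

### 5.1 Two parallel stars

Let $b_1,\dots,b_m\in\Re^m$ be orthogonal to $\mathbf 1$, and let $q\ge1$ be an integer. Consider the two centers $\pm\mathbf 1$ together with the points

$$
\pm\mathbf 1+\frac sq\,b_i,\qquad i=1,\dots,m,\quad s=\pm1,\dots,\pm q. \tag{13}
$$

These $4mq+2$ points form two stars separated by a margin of $2\sqrt m$. Any larger $n$ is reached by repeating the centers, keeping the sizes of the stars within one of each other.

**Lemma 4** *Let $u\in\Re^m$ and $M=\max_i|u^Tb_i|$. If $M\ge|u^T\mathbf 1|$, then consecutive values of $u^Tv$ on the two stars differ by at most $M/q$.*

*Proof* All values lie in the two intervals $\pm u^T\mathbf 1+[-M,M]$. Both contain $0$, so their union is an interval. The points on an arm attaining $M$, together with the center, subdivide each of them into steps of length $M/q$. □

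**Theorem 6**

1. *For all $n\ge2$ and $1\le k<d$, some data set of $n$ points in $\Re^d$ satisfies*
$$\gamma_k\le72\sqrt{k/d}\,\min\{1,k^{3/2}/n\}\,\gamma .$$
2. *For $n\ge30$ and $d\ge m=\lfloor(n/10)^{2/3}\rfloor$, some data set of $n$ points in $\Re^d$ has a unique optimal partition, and every hyperplane strictly separating its two parts uses at least $m$ features. The sizes of the two parts differ by at most one.*

*Proof* (1) If $n\le18k^{3/2}$, take points on the line spanned by $\mathbf 1$. Then $\gamma_k=\sqrt{k/d}\,\gamma$, which suffices.

Suppose that $n>18k^{3/2}$. We use (13) with some $m<4k$ and $q=\lfloor(n-2)/(4m)\rfloor$. Then $q\ge1$, and hence $q\ge(n-2)/(8m)\ge n/(36k)$.

If $d<4k$, take $m=d$ and $b_i=me_i-\mathbf 1$, so that $\|b_i\|\le m$. A unit vector $w$ with $\mathcal I(w)\le k$ has some $w_i=0$, and then $|w^Tb_i|=|w^T\mathbf 1|$. Lemma 4 gives $\gamma_k\le m/q$. Since $\gamma\ge2\sqrt d$,

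$$
\frac{\gamma_k}\gamma\le\frac{2k}{q\sqrt d}\le\frac{72k^2}{n\sqrt d}. \tag{14}
$$

If $d\ge4k$, let $m$ be the power of two in $[2k,4k)$. Let $h_1=\mathbf 1,h_2,\dots,h_m$ be the columns of a Hadamard matrix. Take $b_1=0$ and $b_i=\sqrt m\,h_i$ for $i\ge2$. Embed the stars in $\Re^d$ by repeating each coordinate $\lfloor d/m\rfloor$ times and filling the remaining coordinates with zeros. Then $\gamma\ge2\sqrt{m\lfloor d/m\rfloor}\ge\sqrt{2d}$.

A unit vector $w\in\Re^d$ with $\mathcal I(w)\le k$ acts on the original stars as a vector $u\in\Re^m$ with $\mathcal I(u)\le k$ and $\|u\|_1\le\sqrt k$. We have

$$
(u^T\mathbf 1)^2\le k\|u\|^2\le\tfrac m2\|u\|^2,\qquad\sum_{i=1}^m(u^Th_i)^2=m\|u\|^2 .
$$

It follows that $(u^T\mathbf 1)^2\le\sum_{i\ge2}(u^Th_i)^2\le M^2$. Also, $M\le\sqrt m\,\|u\|_1\le2k$. Lemma 4 gives $\gamma_k\le2k/q$, and (14) holds again.

(2) Take $b_i=me_i-\mathbf 1$ and $q=\lceil\sqrt m\rceil$, and append $d-m$ zero coordinates. This requires $4mq+2\le10m^{3/2}\le n$ points. Each star is connected by steps of length at most $m/q\le\sqrt m$, so a labeling that splits a star has margin at most $\sqrt m$. The partition into the two stars is therefore the unique optimum.

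For each $i\le m$, the points $\mathbf 1+b_i=me_i$ and $-\mathbf 1-b_i=-me_i$ lie in different stars and differ only in feature $i$. Every separating hyperplane must use that feature. □

Theorems 3 and 6 prove (2). Since $\gamma_k$ and $\gamma$ depend continuously on the points, the infimum in (2) is unchanged under the general position assumption of [2].

They also determine the largest possible single step of the cascade. Apply Theorem 3 to $k+1$ features attaining $\gamma_{k+1}$, and Theorem 6 with $d=k+1$. This gives

$$
\sup_{\mathcal V}\ \gamma_{k+1}/\gamma_k\ \asymp\ 1+n/k^{3/2}.
$$

### 5.2 Examples for principal components

Let $\mathcal T=\{se_i:1\le i\le k,\ s=0,\pm1,\dots,\pm q\}\subset\Re^{k+1}$. This cross has $2kq+1$ points and is connected by unit steps. Its scatter matrix is $\lambda\sum_{i\le k}e_ie_i^T$, where $\lambda=2\sum_{s=1}^qs^2\ge2q^3/3$. Zero coordinates can be appended to reach any $d>k$.

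The first bound of Theorem 5 is trivially of the right order when $n<4k$. For $n\ge4k$, take $q=\lfloor(n-2)/(2k)\rfloor\ge n/(8k)$. Add to $\mathcal T$ the point $\sqrt\lambda\,e_{k+1}$ and enough copies of the origin to obtain $n$ points. After centering, the scatter matrix is $\operatorname{diag}(\lambda,\dots,\lambda,\lambda(1-1/n))$. Thus $E_k$ is spanned by the first $k$ axes, and $\pi_k\le1$. Since $\gamma\ge\sqrt\lambda$, we obtain $\pi_k/\gamma=O((k/n)^{3/2})$.

For the second bound, let $q\ge2$ and $n=4kq+2$, and take

$$
\mathcal V=(z+\mathcal T)\cup(-z+\mathcal T),\qquad z=\tfrac q2(e_k+e_{k+1}).
$$

The two crosses are separated by a margin of at least $q$, while any other partition has margin at most $1$. The optimal clusters thus have equal size.

The scatter matrix has eigenvalue $2\lambda$ on $e_1,\dots,e_{k-1}$. On the last two coordinates it equals

$$
\begin{pmatrix}2\lambda+\mu&\mu\\ \mu&\mu\end{pmatrix},\qquad\mu=nq^2/4 .
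$$

This block has one eigenvalue above $2\lambda$ and one below. Its leading unit eigenvector $c=(c_1,c_2)$ satisfies $c_1>c_2>0$. Hence $E_k$ is spanned by $e_1,\dots,e_{k-1}$ and $c$.

The $k$th arms of the two crosses project onto the line spanned by $c$. There they subdivide the intervals $\pm\frac q2(c_1+c_2)+[-qc_1,qc_1]$ into steps of length $c_1$, and both intervals contain $0$. The whole projected data set is therefore connected by steps of length at most $1$. This gives $\pi_k/\gamma\le1/q\le5k/n$.

## 6 Conclusions

We have determined, up to absolute constants, the worst-case margin retained by the two cascades proposed in [2]. For feature selection, the behavior changes at $k\asymp n^{2/3}$. Below this threshold, one additional feature can multiply the margin by a factor of order $n/k^{3/2}$. Above it, only the unavoidable factor $\sqrt{k/d}$ is lost, and every optimal clustering can be reproduced exactly.

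Algorithm 1 takes the labels as input, so it sparsifies a clustering that has already been found. The constants in Sects. 2 and 3 are large, and we have not tried to optimize them. In particular, we do not know whether the worst-case ratio is $(1-o(1))\sqrt{k/d}$ when $k/n^{2/3}\to\infty$.
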